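# aeg-VSSA: An Accelerated Variable Sample-size Scheme: Sharp Error Bounds and the Exact Step–Sample Trade-off

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With $K$ steps and $M$ sampled gradients, smooth convex stochastic programs can be solved to an error of order $\alpha+\beta$, where $\alpha=LC^2/(K(K+1))$ and $\beta=\nu C/\sqrt M$. Here $L$ is the smoothness constant, $\nu^2$ bounds the variance, and $C$ bounds the initial distance to a solution. This order is known to be optimal. We determine the minimax error itself, up to a factor $1+o(1)$. (i) A scheme with one projection per step and linearly growing sample sizes has error at most $\alpha+\beta$, and neither coefficient can be reduced. (ii) If the noise is Lipschitz in mean square, a variant using two projections and common random numbers has error at most $(1+o(1))\Psi$, where $\Psi=\alpha+\beta^2/(4\alpha)$ for $\beta\le2\alpha$ and $\Psi=\beta$ otherwise. (iii) No randomized adaptive scheme improves on $\Psi$ by a constant factor for all such problems. Consequently, $(2LC/\nu)^{1/2}M^{1/4}$ steps are asymptotically necessary and sufficient to match the best fully sequential method.

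## 1 INTRODUCTION

This paper concerns the stochastic program

$$\min_{x\in X}\ f(x)\triangleq\mathbb E[f(x,\xi)],\tag{Opt}$$

where $X\subseteq\mathbb R^n$ is closed and convex and $f$ is smooth and convex. A scheme may evaluate $M$ sampled gradients in $K$ *steps*. A step is one round of sampling, whose query points are fixed before any of its gradients is seen. The schemes below project once or twice per step, so $K$ also measures the projection effort.

Jalilzadeh and Shanbhag (2016) studied this trade-off through the extragradient scheme **eg-VSSA**. Their main result for convex programs (Corollary 3) takes sample sizes $N_k=N_0k^a$, with $a<1$ and $N_0$ large enough. It gives errors $\mathcal O(K^{-(1+a)/2})$ and $\mathcal O(M^{-1/2})$, using on the order of $M^{1/(1+a)}$ steps.

We ask for the least error attainable with given $K$ and $M$, and use the following scheme. Fix $\gamma\in(0,1/L]$ and $\rho\in[0,1]$. Let $A_0=0$ and $A_k=A_{k-1}+a_k$, where $a_k>0$ solves $a_k^2=\gamma(A_k+\rho A_{k-1})$. Starting from $u_0=z_0=x_1\in X$, set

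$$\begin{aligned}
x_k&:=(A_{k-1}u_{k-1}+a_kz_{k-1})/A_k,\\
y_k&:=\Pi_X\big(z_{k-1}-a_k(\nabla f(x_k)+w'_k)\big),\\
z_k&:=\Pi_X\big(z_{k-1}-a_k(\nabla f(x_k)+w_k)\big),\\
u_k&:=x_k+(\gamma/a_k)(y_k-z_{k-1}),
\end{aligned}\tag{aeg-VSSA}$$

and return $u_K$. Here $\Pi_X$ is the Euclidean projection, and $w_k,w'_k$ are the errors of two gradient estimates formed in step $k$.

Earlier work bears on this question in four ways.

(i) *Optimal orders.* The accelerated method of Lan (2012), run with mini-batches (Dekel et al. 2012), has error $\mathcal O(LC^2/K^2+\nu C/\sqrt M)$ and so needs only $\mathcal O(M^{1/4})$ steps. Variable sample-size versions were given by Jofré and Thompson (2019) and Jalilzadeh et al. (2022), and a version adapting to unknown parameters by Ji and Lan (2026).

(ii) *Lower bounds.* In high dimension this rate is optimal up to constant factors (Nemirovski and Yudin 1983, Woodworth et al. 2018). Our hard instances use the shifted maxima of Nemirovski (1994), smoothing as in Guzmán and Nemirovski (2015), and the usual random rotation.

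(iii) *Exact constants without noise.* The optimized gradient method of Kim and Fessler (2016) has error asymptotic to $LC^2/K^2$, and Drori (2017) proved it exactly optimal. Composite methods with the corresponding speed-up are due to Jang, Das Gupta, and Ryu (2023), Ushiyama (2025), and Upadhyaya et al. (2026). Without noise our recursion belongs to this family, and we claim no novelty for that case.

(iv) *Gradient estimates.* We use the two-projection inequality of stochastic mirror-prox (Juditsky, Nemirovski, and Tauvel 2011) and the recursive estimator of Cutkosky and Orabona (2019). Dahan and Levy (2025) showed that this estimator has variance $\mathcal O(1/k)$ along averaged query points, and combined it with an accelerated extragradient step.

To our knowledge, no earlier work has matching constants for smooth problems with noise. Define

$$\alpha\triangleq\frac{LC^2}{K(K+1)},\qquad\beta\triangleq\frac{\nu C}{\sqrt M},\qquad
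\Psi\triangleq\begin{cases}\alpha+\dfrac{\beta^2}{4\alpha},&\beta\le2\alpha,\\[4pt] \beta,&\beta\ge2\alpha.\end{cases}$$

Elementary calculus gives

$$\Psi=\min_{0<\theta\le1}\Big\{\frac\alpha\theta+\frac{\theta\beta^2}{4\alpha}\Big\}=\max_{0\le\tau\le1}\big\{(1-\tau^2)\alpha+\tau\beta\big\}.\tag{1}$$

Our contributions are as follows.

(i) *Sharp coefficients.* Under bounded variance, $N_k=N_0k$ gives error at most $\alpha+\beta$ (Theorem 1).

(ii) *The trade-off curve.* If the noise is also Lipschitz in mean square, with any finite constant, the error is at most $(1+o(1))\Psi$ (Theorem 2).

(iii) *A matching lower bound.* The curve $\Psi$ cannot be lowered, even by schemes that adapt their sample sizes, query many points per step, and reuse samples (Theorem 3).

## 2 CONVEX STOCHASTIC OPTIMIZATION

Let $L,\nu,C>0$ and write $W(x,\xi)\triangleq\nabla_xf(x,\xi)-\nabla f(x)$.

**Assumption 1**

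(a) $f$ is convex on $\mathbb R^n$ and $\nabla f$ is $L$-Lipschitz.

(b) $\mathbb E[W(x,\xi)]=0$ and $\mathbb E\|W(x,\xi)\|^2\le\nu^2$ for all $x\in X$.

(c) Some solution $x^*$ satisfies $\|x_1-x^*\|\le C$.

Part (a) is imposed on all of $\mathbb R^n$, as in the exact noise-free theory, although we sample only in $X$. Part (c) concerns only the starting point, whereas Jalilzadeh and Shanbhag (2016) assume it for every iterate. The next assumption is not needed for Theorem 1.

**Assumption 2** For some $H<\infty$ and all $x,x'\in X$, $\ \mathbb E\|W(x,\xi)-W(x',\xi)\|^2\le H^2\|x-x'\|^2$.

This holds whenever $\nabla_xf(\cdot,\xi)$ has a square-integrable Lipschitz constant. Throughout, $f^*\triangleq f(x^*)$, $Q_k\triangleq\gamma A_k$ and $\theta\triangleq\gamma L$, so that $a_k^2=Q_k+\rho Q_{k-1}$.

**Lemma 1** The sequence $a_k$ is increasing, and $\frac{1+\rho}2\gamma k\le a_k\le\gamma k$. The points $x_k$ and $u_k$ are convex combinations, with deterministic weights, of $z_0,\dots,z_{k-1},y_1,\dots,y_k$. In particular, they lie in $X$.

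*Proof.* We have $a_1=\gamma$ and $a_k^2-a_{k-1}^2=\gamma(a_k+\rho a_{k-1})>0$. Hence

$$a_k-a_{k-1}=\gamma\,\frac{a_k+\rho a_{k-1}}{a_k+a_{k-1}}\in\Big[\tfrac{1+\rho}2\gamma,\ \gamma\Big].$$

The second claim follows by induction from

$$A_ku_k=A_{k-1}u_{k-1}+\frac{\rho Q_{k-1}}{a_k}z_{k-1}+\frac{Q_k}{a_k}y_k,\tag{2}$$

whose coefficients are nonnegative and sum to $A_k$. ∎

To state the basic recursion, put

$$g_k\triangleq\nabla f(x_k),\qquad p_k\triangleq\frac{z_{k-1}-y_k}{a_k},\qquad r_k\triangleq\rho p_k-p_{k-1},\qquad\zeta_k\triangleq p_k-g_k-w_k',$$

with $p_0=w_0=w_0'=0$. Then $u_k=x_k-\gamma p_k$. The projection defining $y_k$ gives $\langle\zeta_k,x-y_k\rangle\le0$ for all $x\in X$, so $\mu_k\triangleq\langle\zeta_k,y_k-z_k\rangle\ge0$. Let $\ell_k(x)\triangleq f(x_k)-f^*+\langle g_k,x-x_k\rangle$, and define

$$\Phi_0\triangleq\tfrac12\|x_1-x^*\|^2,\qquad\Phi_k\triangleq A_k\ell_k(u_k)+\tfrac{Q_k}2\|p_k\|^2+\tfrac12\|z_k-x^*\|^2+a_k\mu_k.$$

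**Lemma 2** Under Assumption 1(a), for arbitrary errors $w_k,w'_k$ and all $k\ge1$,

$$A_k(f(u_k)-f^*)+\tfrac{1-\theta}2Q_k\|p_k\|^2+\tfrac12\|z_k-x^*\|^2\le\Phi_k,\tag{3}$$

and

$$\begin{aligned}\Phi_k-\Phi_{k-1}\le{}&-a_k\langle w_k,y_k-x^*\rangle+\tfrac{a_k^2}2\|w_k-w_k'\|^2\\&-Q_{k-1}\Big[\rho\langle w'_{k-1},p_k\rangle+\tfrac{\rho(1-\rho)}2\|p_k\|^2+\tfrac{1-\theta}2\|r_k\|^2\Big].\end{aligned}\tag{4}$$

*Proof.* Smoothness gives $f(u_k)-f^*\le\ell_k(u_k)+\frac{\theta\gamma}2\|p_k\|^2$, which proves (3).

Let $v\triangleq u_{k-1}+\rho\gamma p_k$. By (2), $A_ku_k=A_{k-1}v+a_ky_k$. Since $\ell_k$ is affine and $\ell_k(x^*)\le0$,

$$A_k\ell_k(u_k)\le\underbrace{A_{k-1}\ell_k(v)}_{\text{Term (a)}}+\underbrace{a_k\langle g_k,y_k-x^*\rangle}_{\text{Term (b)}}.\tag{5}$$

Term (a) vanishes for $k=1$. For $k\ge2$ we have $v-x_{k-1}=\gamma r_k$, so convexity and smoothness give

$$\ell_k(v)\le f(v)-f^*\le\ell_{k-1}(u_{k-1})+\rho\gamma\langle g_{k-1},p_k\rangle+\tfrac{\theta\gamma}2\|r_k\|^2.$$

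Substitute $g_{k-1}=p_{k-1}-w'_{k-1}-\zeta_{k-1}$. Because $y_k\in X$,

$$-a_k\langle\zeta_{k-1},p_k\rangle=\langle\zeta_{k-1},y_k-y_{k-1}\rangle+\mu_{k-1}\le\mu_{k-1}.$$

Also $\rho Q_{k-1}/a_k\le a_{k-1}^2/a_k\le a_{k-1}$, and $2\rho\langle p_{k-1},p_k\rangle=\|p_{k-1}\|^2+\rho^2\|p_k\|^2-\|r_k\|^2$. Therefore

$$\begin{aligned}\text{Term (a)}\le{}&A_{k-1}\ell_{k-1}(u_{k-1})+a_{k-1}\mu_{k-1}\\&+Q_{k-1}\Big[\tfrac12\|p_{k-1}\|^2+\tfrac{\rho^2}2\|p_k\|^2-\tfrac{1-\theta}2\|r_k\|^2-\rho\langle w'_{k-1},p_k\rangle\Big].\end{aligned}\tag{6}$$

For Term (b), the projection defining $z_k$, the definition of $\zeta_k$, and Young's inequality give, respectively,

$$\begin{aligned}
a_k\langle g_k+w_k,z_k-x^*\rangle&\le\tfrac12\|z_{k-1}-x^*\|^2-\tfrac12\|z_k-x^*\|^2-\tfrac12\|z_k-z_{k-1}\|^2,\\
a_k\langle g_k+w'_k,y_k-z_k\rangle&=\tfrac12\|z_k-z_{k-1}\|^2-\tfrac{a_k^2}2\|p_k\|^2-\tfrac12\|y_k-z_k\|^2-a_k\mu_k,\\
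a_k\langle w_k-w'_k,y_k-z_k\rangle&\le\tfrac{a_k^2}2\|w_k-w'_k\|^2+\tfrac12\|y_k-z_k\|^2.
\end{aligned}$$

The left sides sum to Term (b) plus $a_k\langle w_k,y_k-x^*\rangle$. Inserting this bound and (6) into (5), and using $a_k^2=Q_k+\rho Q_{k-1}$, yields (4). ∎

We apply Lemma 2 to two sampling rules. Under both, all iterates are square integrable, by induction. The first rule uses a single batch, so that $y_k=z_k$ and one projection per step suffices.

**Theorem 1 (Linearly increasing sample size)** Let Assumption 1 hold. Given $\bar M>0$, put $\bar\beta=\nu C/\sqrt{\bar M}$ and choose

$$\rho=1,\qquad\theta=\frac{2\alpha}{2\alpha+\bar\beta},\qquad N_k=\Big\lceil\frac{2\bar Mk}{K(K+1)}\Big\rceil.$$

Let both gradient estimates in step $k$ be the same average of $N_k$ fresh sampled gradients at $x_k$. Then

$$\mathbb E[f(u_K)-f^*]\le\frac{LC^2}{K(K+1)}+\frac{\nu C}{\sqrt{\bar M}}.$$

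The choice $\bar M=M-K$ respects any budget $M>K$. If $M=N_0K(K+1)/2$ for an integer $N_0$, one may take $\bar M=M$, and then $N_k=N_0k$.

*Proof.* The error $w_k=w'_k$ has conditional mean zero and $\mathbb E\|w_k\|^2\le\nu^2/N_k$. Since $y_k=z_{k-1}-a_kp_k$,

$$-a_k\mathbb E\langle w_k,y_k-x^*\rangle=(Q_k+Q_{k-1})\mathbb E\langle w_k,p_k\rangle.$$

Shifting an index gives

$$\begin{aligned}&\sum_{k=1}^K\big[(Q_k+Q_{k-1})\langle w_k,p_k\rangle-Q_{k-1}\langle w_{k-1},p_k\rangle\big]\\&\qquad=Q_K\langle w_K,p_K\rangle+\sum_{k=2}^KQ_{k-1}\big[\langle w_k-w_{k-1},r_k\rangle+\langle w_k,p_{k-1}\rangle\big],\end{aligned}$$

and $\mathbb E\langle w_k,p_{k-1}\rangle=0$. Sum (4) and apply (3). Young's inequality absorbs $r_k$ and $p_K$ into the terms carrying the factor $1-\theta$, leaving

$$A_K\mathbb E[f(u_K)-f^*]\le\frac{C^2}2+\frac{Q_K\mathbb E\|w_K\|^2+\sum_{k=2}^KQ_{k-1}\mathbb E\|w_k-w_{k-1}\|^2}{2(1-\theta)}.$$

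The errors are uncorrelated, so the numerator equals $\sum_ka_k^2\mathbb E\|w_k\|^2$. Since $a_k=\gamma k$ and $N_k\ge\bar Ma_k/A_K$, this is at most $A_K^2\nu^2/\bar M$. Finally $A_K=\theta C^2/(2\alpha)$, whence

$$\mathbb E[f(u_K)-f^*]\le\frac\alpha\theta+\frac\theta{1-\theta}\cdot\frac{\bar\beta^2}{4\alpha}=\alpha+\bar\beta.\qquad∎$$

The last display differs from the minimand in (1) by the factor $1/(1-\theta)$ on the noise term. To remove it, we give the two projections different estimates. The update of $z_k$ keeps an unbiased batch average and receives almost the whole budget. The update of $y_k$ uses the low-variance estimate

$$m_k:=\frac1{N'}\sum_{j=1}^{N'}\Big[\nabla_xf(x_k,\xi'_{k,j})+\frac{k-1}k\big(m_{k-1}-\nabla_xf(x_{k-1},\xi'_{k,j})\big)\Big].\tag{7}$$

The samples $\xi'_{k,j}$ are fresh and independent of the main batch, and the second term is absent for $k=1$. Both evaluations of each sample are charged to the budget.

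**Theorem 2 (Two estimates and common random numbers)** Let Assumptions 1 and 2 hold. Let $\delta\in(0,1/8]$ and $\Lambda\triangleq1+20HC/\nu$, and suppose that $K\ge4\Lambda^2/\delta^3$ and $M\ge3K/\delta$. Choose

$$\rho=1-\delta,\qquad\theta=\min\Big\{1,\frac{2\alpha}\beta\Big\},\qquad N_k=\Big\lceil\frac{(1-2\delta)Ma_k}{A_K}\Big\rceil,\qquad N'=\Big\lceil\frac{\delta M}{2K}\Big\rceil.$$

Let $g_k+w_k$ be the average of $N_k$ fresh sampled gradients at $x_k$, and let $g_k+w'_k=m_k$. Then at most $M$ gradients are evaluated, and

$$\mathbb E[f(u_K)-f^*]\le(1+5\delta)\Psi.$$

*Proof.* The number of evaluations is at most $(1-2\delta)M+K+\delta M+2K\le M$. Put

$$\bar A\triangleq\frac{\gamma K(K+1)}2=\frac{\theta C^2}{2\alpha},\qquad V\triangleq\frac{\bar A^2\nu^2}M.$$

Lemma 1 gives $(1-\delta/2)\bar A\le A_K\le\bar A$, and $\theta\le2\alpha/\beta$ gives $V\le C^2$. Moreover,

$$\sum_{j=1}^Ka_j^2\mathbb E\|w_j\|^2\le\frac V{1-2\delta}\le(1+3\delta)V.\tag{8}$$

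Given the past and the samples in (7), $w_k$ has mean zero while $y_k$ and $w_k'$ are determined. So the first term on the right of (4) has mean zero, and $\mathbb E\langle w_k,w'_k\rangle=0$. By Young's inequality, the bracket in (4) is at least $-\frac\rho{2\delta}\|w'_{k-1}\|^2$. Using $Q_j\le a_j^2$ and $1+\rho/\delta=1/\delta$, we obtain for $k\le K$

$$\mathbb E[\Phi_k]\le\frac{C^2}2+\frac{(1+3\delta)V}2+\frac1{2\delta}\sum_{j=1}^ka_j^2\mathbb E\|w'_j\|^2.\tag{9}$$

Write $|Y|_2\triangleq(\mathbb E\|Y\|^2)^{1/2}$. We show by induction on $k\le K$ that

$$(j-1)\,|x_j-x_{j-1}|_2\le20C\qquad(2\le j\le k).\tag{10}$$

This is vacuous for $k=1$. Assume it for some $k$. By (7), $jw'_j-(j-1)w'_{j-1}$ is the average of $N'$ conditionally independent, centered copies of

$$W(x_j,\xi)+(j-1)\big(W(x_j,\xi)-W(x_{j-1},\xi)\big).$$

By Assumption 2 and (10), this martingale difference has second moment at most $\Lambda^2\nu^2/N'$ for $j\le k$. Hence $\mathbb E\|w'_j\|^2\le\Lambda^2\nu^2/(jN')$, and

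$$\sum_{j=1}^ka_j^2\mathbb E\|w'_j\|^2\le\frac{\gamma^2K(K+1)}2\cdot\frac{2K\Lambda^2\nu^2}{\delta M}=\frac{4\Lambda^2V}{\delta(K+1)}\le\delta^2V.\tag{11}$$

With (9), this gives

$$\mathbb E[\Phi_j]\le\tfrac12C^2+\tfrac12(1+4\delta)V\le\tfrac54C^2\qquad(j\le k).\tag{12}$$

By (3), $|z_j-x^*|_2\le\sqrt{5/2}\,C$. Nonexpansiveness of $\Pi_X$, (8) and (11) give $|y_j-z_j|_2\le a_j|w_j-w_j'|_2\le\sqrt{3/2}\,C$. Thus $z_j$, $y_j$ and, by Lemma 1, $u_j$ are within $3C$ of $x^*$ in the norm $|\cdot|_2$ for $j\le k$. Now

$$x_{k+1}-x_k=\frac\gamma{a_k}(y_k-z_{k-1})+\frac{a_{k+1}}{A_{k+1}}(z_k-u_k).$$

Since $a_{k+1}/A_{k+1}\le2\gamma/a_{k+1}$, the two coefficients sum to at most $3/((1-\delta/2)k)$. Therefore $k|x_{k+1}-x_k|_2\le18C/(1-\delta/2)\le20C$, which completes the induction.

In particular (12) holds for $j=K$. By (3) and (1),

$$\mathbb E[f(u_K)-f^*]\le\frac{1+4\delta}{1-\delta/2}\cdot\frac{C^2+V}{2\bar A}=\frac{1+4\delta}{1-\delta/2}\Big(\frac\alpha\theta+\frac{\theta\beta^2}{4\alpha}\Big)\le(1+5\delta)\Psi.\qquad∎$$

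**Remark 1** The parameters in Theorem 2 do not involve $H$. That constant determines only how large $K$ must be before the bound applies.

## 3 LOWER BOUNDS

A *$(K,M)$-scheme* is any randomized procedure that runs for at most $K$ steps, makes at most $M$ evaluations in total, and returns some $\hat x\in X$. In each step it uses all earlier answers to select a list of pairs $(x,\xi)$, where $x\in X$ and $\xi$ is a fresh or previously used sample. It then receives $f(x,\xi)$ and $\nabla_xf(x,\xi)$ for each pair. Projections and all other computations are free.

Both parts of the hard instance are built from the following function.

**Lemma 3** Let $\lambda,G_1,\dots,G_J>0$ and $c_1>\dots>c_{J+1}>0$ satisfy $c_j-c_{j+1}>G_j^2/\lambda$ for $j\le J$. For $t\in\mathbb R^J$ define

$$h(t)\triangleq\max_{\pi\ge0,\ \sum_j\pi_j\le1}\ \sum_{j=1}^J\Big[\pi_j(c_j-G_jt_j)-\frac{\pi_j^2G_j^2}{2\lambda}\Big].$$

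(a) The function $h$ is convex and nonnegative, $\nabla h$ is $\lambda$-Lipschitz, and $\|\nabla h\|\le\max_jG_j$. Also $h(t)=0$ if $t_j\ge c_j/G_j$ for all $j$.

(b) For all sufficiently small $\eta>0$ the following holds. If $|t_j|\le\eta$, then $h(t)\ge c_{J+1}$. If in addition $|t_i|\le\eta$ for some $i>j$, then $\partial_ih(t)=0$.

*Proof.* In the variables $-\pi_jG_j$, the formula exhibits $h$ as the conjugate of a $(1/\lambda)$-strongly convex function. So $\nabla h$ is $\lambda$-Lipschitz and $\partial_jh=-\pi_jG_j$ at the unique maximizer $\pi$. The rest of (a) is immediate.

For (b), take $2\eta\max_jG_j<\min_j(c_j-c_{j+1}-G_j^2/\lambda)$. Choosing $\pi_j=1$ gives $h(t)\ge c_{j+1}\ge c_{J+1}$. The derivative of the maximand in $\pi_j$ is at least $c_j-G_j\eta-G_j^2/\lambda$. Its derivative in $\pi_i$ is at most $c_{j+1}+G_i\eta$, which is strictly smaller. Hence $\pi_i=0$ at the maximizer. ∎

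Let $X$ be the ball of radius $C$ about $x_1=0$. Let $U\in\mathbb R^{n\times m}$ be uniformly distributed among matrices with orthonormal columns $U_1,\dots,U_m$. Suppose that $f(x,\xi)=F(U^Tx,\xi)$ for a fixed differentiable $F$, with samples independent of $U$. We say that an evaluation at $(x,\xi)$ *exposes* column $i$ if $\partial_iF(U^Tx,\xi)\ne0$. The output is regarded as a query in step $K+1$.

**Lemma 4** Let $\eta>0$ and $n>m+M$. For any $(K,M)$-scheme, with probability at least

$$1-\frac{m(M+1)C^2}{\eta^2(n-m-M)},$$

every query $x$ satisfies $|U_i^Tx|\le\eta$ for every column $i$ not exposed in an earlier step.

*Proof.* Fix $i$. Condition on the other columns, the samples, and the scheme's random choices. Then $U_i$ is uniform on the unit sphere of a subspace $S$ of dimension $n-m+1$.

Consider a modified run in which the term $U_i\,\partial_iF$ is deleted from every gradient. Its queries agree with those of the true run up to and including the step in which column $i$ is first exposed. In the modified run, each query depends on $U_i$ only through the inner products of $U_i$ with earlier queries.

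Project these queries onto $S$ and orthonormalize them in order, inserting an arbitrary new direction whenever a query supplies none. This gives $q_1,\dots,q_{M+1}$. Given $U_i^Tq_1,\dots,U_i^Tq_{j-1}$, the vector $q_j$ is determined. The remaining component of $U_i$ has a uniformly distributed direction in a subspace of dimension at least $n-m-M$. Hence $\mathbb E(U_i^Tq_j)^2\le1/(n-m-M)$.

Every query of the modified run satisfies $(U_i^Tx)^2\le C^2\sum_j(U_i^Tq_j)^2$. Markov's inequality and a union bound over $i$ finish the proof. ∎

**Theorem 3 (Matching lower bound)** Fix $L,\nu,C>0$ and $\delta\in(0,1/8]$. There are finite $H$ and $K_0$ with the following property. For all $K,M\ge K_0$ and all sufficiently large $n$, every $(K,M)$-scheme has

$$\mathbb E[f(\hat x)-f^*]\ge(1-5\delta)\Psi$$

on some problem satisfying Assumptions 1 and 2. In this problem $X$ is a ball and every $f(\cdot,\xi)$ is convex.

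*Proof.* Let $\tau$ be the point of $[\delta,1-\delta]$ nearest to the maximizer in (1). This replacement preserves at least a fraction $1-\delta$ of each of $\tau$ and $1-\tau^2$, so

$$(1-\tau^2)\alpha+\tau\beta\ge(1-\delta)\Psi.\tag{13}$$

*A component that requires steps.* Let $h_1$ be the function of Lemma 3 with

$$J=K+1,\qquad\lambda=L,\qquad c_j=\frac sj,\qquad G_j=\frac{\sqrt{Ls}}{j+1},\qquad s\triangleq\frac{(1-\tau^2)LC^2}{\sum_{j=1}^{K+1}(1+1/j)^2}.$$

The gap condition holds because $1/(j(j+1))>1/(j+1)^2$. The function $h_1$ vanishes at the point $(c_j/G_j)_j$, whose squared norm is $(1-\tau^2)C^2$. The sum defining $s$ is $K+\mathcal O(\log K)$. Hence, for $K_0$ large,

$$c_{K+2}=\frac s{K+2}\ge(1-\delta)(1-\tau^2)\alpha.\tag{14}$$

*A component that requires samples.* Fix an integer $r$ with $(1-\delta)^r\le\delta$. Let $d=\lceil M/(1-\delta)\rceil$ and $b_0=\tau C/\sqrt d$. For $K_0$ large, $r\le d\le M/(1-\delta)^2$. Let $h_2$ be the function of Lemma 3 with

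$$J=r,\qquad\lambda=\lambda_2\triangleq\frac{2r\nu}{\delta b_0},\qquad c_j=\nu b_0\Big(1-\frac{\delta(j-1)}r\Big),\qquad G_j=\nu.$$

Here $c_j-c_{j+1}=2\nu^2/\lambda_2$, so the gap condition holds again. Let $\xi=(\xi_1,\dots,\xi_r)$ be a uniformly random ordered tuple of distinct indices from $\{1,\dots,d\}$. For $(t,b)\in\mathbb R^{K+1}\times\mathbb R^d$ define

$$F((t,b),\xi)\triangleq h_1(t)+h_2(b_\xi),\qquad b_\xi\triangleq(b_{\xi_1},\dots,b_{\xi_r}),$$

and set $f(x,\xi)=F(U^Tx,\xi)$ with $m=K+1+d$.

*The assumptions hold.* The second summand vanishes for every $\xi$ at $b=(b_0,\dots,b_0)$, which has norm $\tau C$. So $f^*=0$ is attained at a point of norm $C$. The variance is at most $\sup\|\nabla h_2\|^2\le\nu^2$.

We have $\mathbb E\|b_\xi-b'_\xi\|^2=(r/d)\|b-b'\|^2$. Averaging the quadratic upper bound for $h_2$ shows that the convex function $b\mapsto\mathbb E[h_2(b_\xi)]$ has smoothness constant at most

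$$\frac{\lambda_2r}d\le\frac{2r^2\nu}{\delta^2C\sqrt M},$$

which is at most $L$ for $K_0$ large. The two summands act on separate variables, so Assumption 1(a) holds. The same identity gives Assumption 2, because

$$\lambda_2\sqrt{r/d}\le H\triangleq\frac{2r^{3/2}\nu}{\delta^2C}.$$

*The error.* Choose $\eta$ as in Lemma 3(b) for both $h_1$ and $h_2$. Take $n$ so large that the event of Lemma 4 has probability at least $1-\delta$, and work on that event.

After $k$ steps, only the first $k$ columns of the $t$-block can have been exposed. Indeed, by induction the queries of step $k$ have $|t_j|\le\eta$ for all $j\ge k$, so $\partial_ih_1=0$ for $i>k$. The output therefore has $|t_{K+1}|\le\eta$, and its $h_1$-value is at least the quantity in (14).

Now consider one evaluation with tuple $\xi$. All indices in the tuple that were not exposed in earlier steps have coordinates of magnitude at most $\eta$. By Lemma 3(b), the evaluation can expose only the first of them. Hence at most $M$ columns of the $b$-block are ever exposed, and the output has $|b_i|\le\eta$ for at least $d-M\ge\delta d$ indices.

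An independent tuple contains one of these indices with probability at least $1-(1-\delta)^r\ge1-\delta$. In that case $h_2(b_\xi)\ge(1-\delta)\nu b_0$. So, at the output,

$$\mathbb E_\xi[h_2(b_\xi)]\ge(1-\delta)^2\,\frac{\tau\nu C}{\sqrt d}\ge(1-\delta)^3\tau\beta.$$

With (13) and (14), this gives $f(\hat x)\ge(1-\delta)^4\Psi$ on the event. Since $f\ge0$, the expected error averaged over $U$ is at least $(1-\delta)^5\Psi\ge(1-5\delta)\Psi$. Some fixed $U$ has at least this expected error. ∎

## 4 INSIGHTS AND TRADE-OFFS

Fix $L,\nu,C$. Let $\mathcal E_H(K,M)$ be the supremum over $n$ of the minimax expected error of $(K,M)$-schemes under Assumptions 1 and 2.

**Corollary 4 (Exact trade-off)** For every finite $H$, $\ \limsup_{K,M\to\infty}\mathcal E_H(K,M)/\Psi\le1$. Moreover,

$$\lim_{H\to\infty}\ \liminf_{K,M\to\infty}\ \frac{\mathcal E_H(K,M)}\Psi=1.$$

*Proof.* Fix $\delta$. If $K\le\delta M/3$, apply Theorem 2. Otherwise apply it with $\lfloor\delta M/3\rfloor$ steps. For large $M$ both step counts then have $\beta\ge2\alpha$, so $\Psi$ is unchanged. Letting $\delta\to0$ proves the first claim. The second follows from the first, Theorem 3, and monotonicity in $H$. ∎

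**(i) A sharp threshold for the number of steps.** Let

$$K^*\triangleq(2LC/\nu)^{1/2}M^{1/4},$$

and suppose that $M\to\infty$ with $K/K^*\to\kappa\in(0,\infty)$. Then

$$\frac\Psi\beta\longrightarrow\begin{cases}\frac12(\kappa^2+\kappa^{-2}),&\kappa\le1,\\ 1,&\kappa\ge1.\end{cases}$$

In the sense of Corollary 4, $K^*$ steps are therefore as good as $M$ steps, and any smaller fixed fraction of $K^*$ is strictly worse. Table 1 lists some values.

Table 1: Limiting error in units of $\nu C/\sqrt M$.

| $K/K^*$ | 0.5 | 0.7 | 0.9 | 1 | 2 |
|---|---|---|---|---|---|
| Bound of Theorem 1 | 3.000 | 2.020 | 1.617 | 1.500 | 1.125 |
| Minimax value (Theorems 2 and 3) | 2.125 | 1.265 | 1.022 | 1.000 | 1.000 |

**(ii) Both coefficients in Theorem 1 are optimal.** A guarantee $c_1\alpha+c_2\beta$ tends to $c_1/(2\kappa^2)+c_2$ in these units. By Theorem 3, letting $\kappa\to0$ forces $c_1\ge1$, and letting $\kappa\to\infty$ forces $c_2\ge1$. Also $(\alpha+\beta)/\Psi\le(1+\sqrt5)/2$. So under Assumption 1 alone, Theorem 1 is asymptotically within a factor $1.62$ of optimal along the whole curve.

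**(iii) Comparison with eg-VSSA.** With equal variances in its two batches, Corollary 3 of Jalilzadeh and Shanbhag (2016) gives a bound in terms of $M$ of at least $\sqrt{6/(1-a^2)}\,\beta$. This coefficient diverges as the step count approaches order $M^{1/2}$. Theorem 1 uses the excluded growth rate $a=1$ and gives $(1+o(1))\beta$ whenever $M^{1/4}\ll K\ll M$. Its proof uses only the conditional mean and variance conditions on the noise that they assume.

## 5 CONCLUDING REMARKS

We have identified the asymptotic minimax error of smooth convex stochastic optimization as a function of the number of steps and the sampling budget, and given a projected scheme that attains it. Under bounded variance alone, a single-projection version has the optimal coefficient in each of its two error terms.

Attaining the entire curve uses common random numbers and Assumption 2, and we do not know whether these can be dropped. The lower bound concerns high dimension and lets $H$ be a large constant, so smaller errors may be possible in fixed dimension or for small $H$.
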